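# The number of statistics needed to characterize the extremes is a topological dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent observations from a distribution function $F$ on $\mathbb R^d$, and a family $\Theta$ of extreme value laws. We determine the least number of real statistics, computed from the extreme observations, whose convergence is equivalent to $F$ being attracted to a member of $\Theta$. For every $G_\delta$ family this number is $\max(1,\dim\Theta)$, where $\dim$ is the covering dimension. This answers, in all dimensions, a question raised by Lo for $d=1$. The whole domain of attraction needs one statistic if $d=1$, and no finite number suffices if $d\ge2$. To characterize it up to an error $\varepsilon$, the number of statistics needed is of exact order $\varepsilon^{-(1-1/d)}$. The results hold in probability and almost surely. The lower bounds assume neither continuity nor invariance of the statistics.

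*Keywords:* extreme value theory, domain of attraction, empirical characterization, stable tail dependence function, covering dimension.

## 1. Introduction and main problem

Let $X_1,X_2,\dots$ be independent copies of a random vector $X=(X^1,\dots,X^d)$ with distribution function (*df*) $F$ and margins $F_j$. One says that $F$ is attracted to a *df* $G$ with nondegenerate margins if $F^n(a_nz+b_n)\to G(z)$ for some vectors $a_n>0$ and $b_n$. Up to an affine change in each coordinate, such a limit is
$$G_\theta(z)=\exp\{-\ell((1+\gamma_1z_1)^{-1/\gamma_1},\dots,(1+\gamma_dz_d)^{-1/\gamma_d})\}$$
for a unique $\theta=(\gamma,\ell)$. Here $\gamma\in\mathbb R^d$, and $\ell$ is a stable tail dependence function:
$$\ell(x)=\int\max_j(x_jw_j)\,H_\ell(dw),\qquad \int w_j\,H_\ell(dw)=1\quad(1\le j\le d),\tag{1.1}$$
with $H_\ell$ a measure on the unit simplex.

The functions (1.1) form a convex set $\mathcal L$, compact for the norm $\|\ell\|=\sup_{[0,1]^d}|\ell|$. The measure $H_\ell$ is unique, has mass $d$, and is weakly continuous in $\ell$. We give $\mathcal M=\mathbb R^d\times\mathcal L$ the distance induced by $\|\theta\|=\max(|\gamma|,\|\ell\|)$, where $|\cdot|$ is the maximum norm. For $d=1$, $\mathcal M$ is the real line.

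Write $D(\theta)$ for the domain of attraction of $G_\theta$. For a nonempty $\Theta\subset\mathcal M$ put
$$D(\Theta)=\bigcup_{\theta\in\Theta}D(\theta),\qquad\Gamma=D(\mathcal M).$$

Let $Q_j(u)=F_j^{-1}(1-u)$, with $Q_j(0)=+\infty$. Reading a ratio with zero denominator as $+\infty$, set
$$p^j_{F,u}(x)=\frac{Q_j(ux)-Q_j(u)}{Q_j(u/2)-Q_j(u)},\qquad
\ell_{F,u}(x)=u^{-1}\mathbb P\big(X^j>Q_j(ux_j)\text{ for some }j\big).$$
The margin $F_j$ is attracted with index $\gamma_j$ if and only if, as $u\downarrow0$,
$$p^j_{F,u}(x)\to p_{\gamma_j}(x)=\frac{x^{-\gamma_j}-1}{2^{\gamma_j}-1},\qquad0<x<1,\tag{1.2}$$
with $p_0(x)=-\log_2x$. In that case the convergence is locally uniform on $(0,\infty)$, and $\mathbb P(X^j>Q_j(u))\sim u$. Moreover $F\in D(\theta)$ if and only if (1.2) holds for every $j$ and
$$\ell_{F,u}(x)\to\ell(x),\qquad x\in[0,1]^d.\tag{1.3}$$
These facts can be found in Beirlant *et al.* [1], de Haan and Ferreira [13] and Resnick [19].

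Estimation theory shows that many statistics converge when $F\in\Gamma$. We ask how many convergent statistics it takes to force $F\in\Gamma$, or $F\in D(\Theta)$. Section 2 formulates the question and Section 3 answers it. The proofs are in Section 4, followed by comments in Section 5 and technical lemmas in Section 6.

## 2. The problem and its background

The first result of this kind concerns Hill's statistic
$$H_n(k)=k^{-1}\sum_{i=1}^k\log(X_{n-i+1,n}/X_{n-k,n}).$$

**Theorem 1** (Mason [17]). *Let $d=1$, $F(1)=0$ and $\gamma>0$. Then $F\in D(\gamma)$ if and only if $H_n(k_n)\to\gamma$ in probability whenever $k_n\to\infty$ and $k_n/n\to0$.*

Lo [16] asked for a finite family of statistics playing the same role for all of $\Gamma$. He proposed a family of nine for $d=1$ and raised the question of the minimum number. Ghosh and Resnick [12] obtained converse theorems for the mean excess plot under additional assumptions. We know of no earlier lower bound on the number of statistics, and of no result of this type for $d\ge2$.

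Topology has entered neighbouring questions. Leonetti and Khorrami Chokami [15] showed that $\Gamma$ is topologically small. Topological criteria for the existence of tests based on the whole sample were given by Dembo and Peres [4], Genin and Kelly [11] and Boeken *et al.* [2]. Those criteria involve the Borel class of the hypothesis, whereas ours involves its dimension.

If the whole sample may be used freely, counting statistics is meaningless, because one statistic can encode $F$ in its digits (see the Appendix). Like the statistics of [16, 17], ours use only the extreme observations.

**Definition 1.** A sequence $T_n\in\mathbb R^m$ is a *family of $m$ tail statistics* if, for some integers $k_n=o(n)$, $T_n$ is a Borel function of the list
$$\{(i,X_i):\ i\le n,\ X_i^j\ge X^j_{n-k_n,n}\text{ for some }j\}.\tag{2.1}$$

The function may depend on $n$ in any way. It may use several thresholds, or a threshold chosen from the data in (2.1).

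Throughout, limits of statistics are nonrandom. The word "converges" may be read everywhere as "in probability" (the *weak mode*) or everywhere as "almost surely" (the *strong mode*). All our theorems hold in both readings.

**Definition 2.** A family of tail statistics *characterizes* $D(\Theta)$ if there is a set $\mathcal S\subset\mathbb R^m$ such that, for every *df* $F$,
$$F\in D(\Theta)\iff T_n\text{ converges to a point of }\mathcal S.$$
The least possible $m\ge1$ is denoted by $m(\Theta)$. It is $\infty$ if there is no such family.

We also consider an approximate version. Let $\Gamma_\varepsilon$ be the set of all $F$ whose margins lie in univariate domains of attraction and which satisfy
$$\limsup_{u\downarrow0}\|\ell_{F,u}-\ell\|\le\varepsilon\quad\text{for some }\ell\in\mathcal L .$$
Thus $\Gamma_0=\Gamma$. Let $m_d(\varepsilon)$ be the least number of tail statistics for which there is a set $\mathcal S$ with
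$$F\in\Gamma\ \Longrightarrow\ T_n\text{ converges to a point of }\mathcal S\ \Longrightarrow\ F\in\Gamma_\varepsilon.\tag{2.2}$$

Our problem is to find $m(\Theta)$ and $m_d(\varepsilon)$.

## 3. The general solution

We begin with the obstruction. It holds for arbitrary sets $\Theta$ and $\mathcal S$.

**Theorem 2.** *Suppose that a family of tail statistics converges to a point of $\mathcal S\subset\mathbb R^m$ under every $F\in D(\Theta)$. If $\dim\mathcal S<\dim\Theta$, then it also converges to a point of $\mathcal S$ under some $F$ that lies in no domain of attraction.*

For $G_\delta$ families there is no other obstruction.

**Theorem 3.**

(i) *If $\Theta$ is a $G_\delta$ subset of $\mathcal M$, then*
$$m(\Theta)=\max(1,\dim\Theta).$$
*When this number is finite, it is attained by location and scale invariant statistics that converge almost surely if $F\in D(\Theta)$, and have no constant limit in probability otherwise.*

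(ii) *For every $\Theta$ we have $\dim\Theta\le m(\Theta)\le2\dim\Theta+1$.*

(iii) *Let $d\ge2$ and let $\Theta$ be compact. Among the families that converge under every $F\in\Gamma$, the least size of one that characterizes $D(\Theta)$ is $\dim\Theta+1$.*

For $d\ge2$, the set $\mathcal L$ contains cubes of arbitrarily large dimension (Lemma 2). This gives the answer for the whole domain.

**Corollary.** *The domain $\Gamma$ is characterized by one tail statistic if $d=1$. It is characterized by no finite number of tail statistics if $d\ge2$.*

**Remark 1.** A family homeomorphic to a manifold of dimension $p\ge1$, with or without boundary, is a $G_\delta$ set. It therefore needs exactly $p$ statistics. For $d\ge2$ and unrestricted marginal indices, the number is $d$ for asymptotic independence, $d+1$ for the logistic model, and $d(d+1)/2$ for the Hüsler–Reiss model.

The infinite answer in the Corollary has a sharp quantitative form.

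**Theorem 4.** *For every $d\ge1$ there are constants $0<c_d\le C_d<\infty$ such that*
$$c_d\,\varepsilon^{-(1-1/d)}\le m_d(\varepsilon)\le C_d\,\varepsilon^{-(1-1/d)},\qquad0<\varepsilon\le1 .$$

One motivation in [16] was to derive tests from characterizing families. Our method puts a limit on that programme, already for $d=1$.

**Theorem 5.** *Let $\dim\Theta\ge1$ and $0\le\alpha<1$. Let $T_n\in\{0,1\}$ be tail statistics with $\limsup_n\mathbb P(T_n=1)\le\alpha$ under every $F\in D(\Theta)$. Then the same inequality holds under some $F\notin\Gamma$.*

**Remark 2.** The tests of the extreme value condition in [6, 9] are calibrated under second order assumptions. By Theorem 5, no test based on (2.1) is both valid on all of $\Gamma$ and consistent against every alternative, even along subsequences.

## 4. Proofs of the theorems

The lemmas and facts quoted below are in Section 6.

Restrict $p^1_{F,u},\dots,p^d_{F,u}$ and $\ell_{F,u}$ to rational arguments. We obtain a point $\Pi_F(u)$, the *profile* of $F$, in the compact metrizable space
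$$E=\big([0,\infty]^{\mathbb Q\cap(0,1)}\big)^d\times[0,d]^{\mathbb Q^d\cap[0,1]^d}.$$
Fix a metric $\varrho$ on $E$. Since $p_\gamma(1/4)=2^\gamma+1$ and $\mathcal L$ is compact, the map $\theta\mapsto(p_{\gamma_1},\dots,p_{\gamma_d},\ell)$ is a homeomorphism of $\mathcal M$ onto a subset of $E$. We identify the two. By (1.2), (1.3) and monotonicity,
$$F\in D(\theta)\iff\Pi_F(u)\to\theta\quad(u\downarrow0).\tag{4.1}$$

### 4.1. Proof of Theorem 2

We construct distributions whose profile drifts too slowly for the statistics to notice. Joining different behaviours at widely separated scales is an old device, going back to Doeblin's universal laws [7]. Here the statistics must also be controlled during the transitions. The proof goes through five statements, (S1) to (S5).

A *cell* is a set $\mathcal C=J_1\times\dots\times J_d\times\mathcal L$ where, for some integer $q\ge1$, each $J_j$ is $[1/q,q]$, $\{0\}$ or $[-q,-1/q]$. Cells are compact and convex. There are countably many of them, and they cover $\mathcal M$.

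Fix a cell. In the three cases, put respectively
$$\psi_j(y)=1+e^y,\qquad \psi_j(y)=2+y,\qquad \psi_j(y)=3-e^{-y}.$$
A *path* is a Lipschitz map $h:[0,\infty)\to\mathcal C$ whose Lipschitz constant on $[s,\infty)$ tends to $0$ as $s\to\infty$. Given a path, write $h(\log_+r)=(\gamma(r),\ell_r)$. Put $c_j(r)=|\gamma_j(r)|$, except that $c_j(r)=1$ if $J_j=\{0\}$. Thus $1/q\le c_j\le q$.

Let $R$ be standard exponential and let $\xi$ be an independent uniform variable. Choose a Borel map $w$ such that $w(\ell,\xi)$ has law $H_\ell/d$. Define
$$W=w(\ell_R,\xi),\qquad Y^j=c_j(R)\,(R+\log W_j)_+,\qquad X^j=\psi_j(Y^j).$$
Call $F_h$ the *df* of $X$. The samples for all paths are built from one sequence $(R_i,\xi_i)$ of independent copies of $(R,\xi)$. We write $T_n^h$ for the resulting statistics.

**(S1)** *The limit points of $\Pi_{F_h}(u)$ as $u\downarrow0$ are those of $h(s)$ as $s\to\infty$.*

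**Proof of (S1).** Put $u=e^{-r}/d$. By compactness, it suffices to show that $\Pi_{F_h}(u)\to\theta$ along any sequence $r\to\infty$ with $h(\log r)\to\theta=(\gamma,\ell)$.

Let $z\in(-\infty,\infty]^d$, and let $B$ be the event that $Y^j>c_j(r)(r+z_j)$ for some $j$. Then
$$u^{-1}\mathbb P(B)=d\int_{-r}^\infty e^{-t}\,\mathbb P(B\mid R=r+t)\,dt .$$
For fixed $t$ we have $\|h(\log(r+t))-h(\log r)\|=o(1/r)$. So, given $R=r+t$, the event $B$ says that $t+\log W_j>z_j+o(1)$ for some $j$, and the law of $W$ tends to $H_\ell/d$. For all but countably many $t$, it follows that
$$d\,\mathbb P(B\mid R=r+t)\to H_\ell\{w:\max_jw_je^{-z_j}>e^{-t}\}.$$

Next, $Y^j\le Rc_j(R)$, and the function $v\mapsto vc_j(v)$ has derivative at least $1/(2q)$ for almost all large $v$. Hence, for large $r$, the integrand vanishes when $t<-C$, where $C$ depends only on $q$ and $z$. Dominated convergence gives
$$u^{-1}\mathbb P(B)\to\ell(e^{-z_1},\dots,e^{-z_d}).\tag{4.2}$$
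Taking only one $z_j$ finite, we obtain
$$Q_j(ux)=\psi_j\big(c_j(r)(r-\log x+o(1))\big),\qquad x>0.$$
This yields (1.2) along the sequence. Together with (4.2) it also yields (1.3). ∎

**(S2)** *There are compact intervals $I_n$, called windows, whose left endpoints tend to $\infty$, and a summable sequence $(\beta_n)$, such that*
$$h=h'\text{ on }I_n\ \Longrightarrow\ \mathbb P(T_n^h\ne T_n^{h'})\le\beta_n .$$

**Proof of (S2).** We may ignore finitely many $n$. Given $R$, the variable $W_j\le1$ has mean $1/d$. It is therefore at least $1/(2d)$ with probability at least $1/(2d)$. For every path and every $a>0$, this gives
$$\mathbb P(Y^j>qa)\ge e^{-q^2a}/(4d^2).$$
Since $k_n=o(n)$, we can choose $r_n\to\infty$ with $1\le r_n\le\log n$ and
$$ne^{-q^2r_n}/(4d^2)\ge2(k_n+1)+\sqrt n .$$
By Chernoff's bound, outside an event of probability $de^{-\sqrt n/8}$,
$$\text{for each }j,\text{ at least }k_n+1\text{ of }Y_1^j,\dots,Y_n^j\text{ exceed }qr_n.\tag{4.3}$$
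An observation with $R_i<r_n$ has all $Y_i^j<qr_n$. Under (4.3), it has no effect on the list (2.1). Also $\max_{i\le n}R_i\le3\log n$ outside an event of probability $n^{-2}$. We may therefore take $I_n=[\log r_n,\log(3\log n)]$ and $\beta_n=2de^{-\sqrt n/8}+n^{-2}$. ∎

Now let $A\subset\mathcal C$, and assume that $T_n$ converges under every $F\in D(A)$. For $\theta\in A$, let $\varphi(\theta)$ be the limit of $T_n^\theta$, where $\theta$ stands for the constant path. This limit exists by (S1) and (4.1).

Let $[\theta,\theta',s]$ be the path that equals $\theta$ up to time $s$, equals $\theta'$ from time $s+1$ on, and is affine in between. Let $\mathcal N(s)$ be the set of $n$ for which $I_n$ meets $[s,s+1]$. This set is finite, and its least element tends to $\infty$ with $s$.

An *itinerary* is a sequence $\theta_0,\theta_1,\dots$ in $A$ with $\|\theta_{l+1}-\theta_l\|\to0$. We turn it into a path $h$ that moves affinely from $\theta_l$ to $\theta_{l+1}$ during $[s_l,s_l+1]$ and rests at all other times. The times $s_l$ are chosen successively, subject to two requirements. Both hold for every sufficiently large $s_l$.

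* (R1) No window meets both $[0,s_{l-1}+1]$ and $[s_l,\infty)$, and some window lies between these two sets.
* (R2) Consider the events $\{|T_n^{\theta_{l+1}}-\varphi(\theta_{l+1})|>2^{-l}\}$ for those $n$ with $I_n\subset(s_l,\infty)$. In the weak mode, each has probability at most $2^{-l}$. In the strong mode, their union does.

If $n\in\mathcal N(s_l)$, then $h$ agrees on $I_n$ with $[\theta_l,\theta_{l+1},s_l]$. On every other window it agrees with a constant path. By (S2) and the Borel–Cantelli lemma, almost surely $T_n^h$ equals the statistic of this simpler path for all large $n$. We use this without further mention.

**(S3)** *The map $\varphi$ is continuous on $A$. If an itinerary converges to $\theta\in A$, then $T_n^h$ converges to $\varphi(\theta)$.*

**Proof of (S3).** Let $\theta_l\to\theta$ in $A$. By (S1), $F_h\in D(\theta)$, so $T_n^h$ has a limit. Looking at the windows inside the rests, we see from (R1) and (R2) that $\varphi(\theta_l)$ tends to this limit. Thus $\varphi(\theta_l)$ converges for every sequence $\theta_l\to\theta$. Interlacing the sequence with $\theta$ shows that the limit is $\varphi(\theta)$. ∎

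For $\theta,\theta'\in A$ and $\eta>0$, let $B_{n,s}$ be the event $|T_n^{[\theta,\theta',s]}-\varphi(\theta)|>\eta$. Put
$$\pi(s)=\max_{n\in\mathcal N(s)}\mathbb P(B_{n,s})\quad\text{(weak mode)},\qquad
\pi(s)=\mathbb P\Big(\bigcup_{n\in\mathcal N(s)}B_{n,s}\Big)\quad\text{(strong mode)}.$$
Call the move from $\theta$ to $\theta'$ *$\eta$-quiet* if $\liminf_{s\to\infty}\pi(s)$ is less than $\eta$ in the weak mode, or is zero in the strong mode. Call $\theta$ and $\theta'$ *$\eta$-linked* if $\|\theta-\theta'\|<\eta$ and the moves in both directions are $\eta$-quiet.

**(S4)** *For each $\eta>0$, every $\theta\in A$ is $\eta$-linked to all points of $A$ close enough to it.*

**Proof of (S4).** Suppose not. Then there are $\theta_i'\to\theta$ in $A$ such that one of the two moves between $\theta$ and $\theta_i'$ is not $\eta$-quiet. For that move, $\pi(s)\ge\pi_i>0$ for all large $s$. In the weak mode we can take $\pi_i=\eta/2$.

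Consider the itinerary that makes $\lceil1/\pi_i\rceil$ round trips from $\theta$ to $\theta_i'$, for $i=1,2,\dots$ in turn. Choose the times large enough for these lower bounds to apply. By (S3), both $T_n^h$ and $\varphi(\theta_l)$ converge to $\varphi(\theta)$. In the weak mode this is already a contradiction.

In the strong mode, let $E_l=\bigcup_{n\in\mathcal N(s_l)}B_{n,s_l}$ be the event attached to the $l$-th move. Then $\sum_l\mathbb P(E_l)=\infty$. Let $n_l$ be the largest index in $\mathcal N(s_0)\cup\dots\cup\mathcal N(s_l)$. Define $E_l'$ like $E_l$, but with $R_i$ replaced by $0$ for $i\le n_{l-1}$, which makes those observations constant. The event $E_l'$ depends only on the pairs $(R_i,\xi_i)$ with $n_{l-1}<i\le n_l$. Hence the events $E_l'$ are independent.

The replacement does not change the list (2.1) if (4.3) holds and $R_i<r_n$ for all $i\le n_{l-1}$. Therefore
$$\mathbb P(E_l\triangle E_l')\le n_{l-1}\max_{n\in\mathcal N(s_l)}e^{-r_n}+\sum_{n\in\mathcal N(s_l)}\beta_n .$$
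We may choose $s_l$ so large that this is at most $2^{-l}$. By the two Borel–Cantelli lemmas, almost surely infinitely many $E_l$ occur. This contradicts the almost sure convergence of $T_n^h$ to $\varphi(\theta)$. ∎

**(S5)** *Let $\theta\in A$ and $\rho>0$, and put $A_\eta=\{\theta'\in A:|\varphi(\theta')-\varphi(\theta)|<\eta\}$. At least one of the following holds.*

(a) *For some $\eta>0$ there is a set $V\ni\theta$, open and closed in $A_\eta$, contained in the open ball of radius $\rho$ about $\theta$.*

(b) *There is a df $F$ under which $T_n$ converges to $\varphi(\theta)$, and whose profile has two limit points in $\mathcal C$ at distance at least $\rho$. In particular $F\notin\Gamma$.*

**Proof of (S5).** Declare two points of $A_\eta$ equivalent if they are joined by a finite chain in $A_\eta$ whose consecutive points are $\eta$-linked. By (S4) the classes are open. Hence they are also closed in $A_\eta$.

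Suppose that (a) fails. Then for each $\eta=1/i$ there is such a chain from $\theta$ to a point at distance at least $\rho$. Run through these chains in turn, each one out and back. We obtain an itinerary in which $\theta_l$ and $\theta_{l+1}$ are $\eta_l$-linked, with $\eta_l\to0$ and $\varphi(\theta_l)\to\varphi(\theta)$.

By quietness, we can choose the times so that, besides (R1) and (R2), the $l$-th move has $\pi(s_l)<\eta_l$ in the weak mode, or $\pi(s_l)<2^{-l}$ in the strong mode. These bounds control the windows that meet a move, and (R2) controls the others. So $T_n^h$ converges to $\varphi(\theta)$. By (S1) and the compactness of $\mathcal C$, the *df* $F_h$ satisfies (b). ∎

**End of the proof.** Assume that no $F\notin\Gamma$ makes $T_n$ converge to a point of $\mathcal S$. Take $A=\Theta\cap\mathcal C$. Since $\varphi(A)\subset\mathcal S$, alternative (a) holds for all $\theta$ and $\rho$. We claim that
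$$\dim\varphi^{-1}(Z)\le\dim Z\qquad\text{for every }Z\subset\mathbb R^m.\tag{4.4}$$
We use the classical induction on $\dim Z$ (Fact 1), starting from the empty set.

Let $\theta\in\varphi^{-1}(Z)$ and $\rho>0$, and take $\eta$ and $V$ from (a). Choose a neighbourhood $O$ of $\varphi(\theta)$, open in $Z$, of diameter less than $\eta$, with $\dim\partial_ZO\le\dim Z-1$. Then $V\cap\varphi^{-1}(O)$ is an open neighbourhood of $\theta$ in $\varphi^{-1}(Z)$, of diameter at most $2\rho$.

A boundary point of this neighbourhood lies in $A_\eta$ and in the closure of $V$. Hence it lies in $V$, and its image must belong to $\partial_ZO$. By induction, the boundary has dimension at most $\dim Z-1$. This proves (4.4).

Thus $\dim(\Theta\cap\mathcal C)\le\dim\mathcal S$ for every cell. The sum theorem of Fact 1 gives $\dim\Theta\le\dim\mathcal S$. ∎

### 4.2. Proof of Theorem 3

Since $\dim\mathcal S\le m$, the lower bounds in (i) and (ii) follow from Theorem 2. For the upper bounds, assume $\dim\Theta<\infty$.

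Let $F_n$ be the empirical *df*, and put $u_n=[\sqrt n]/n$ and $\Pi_n=\Pi_{F_n}(u_n)$. The entries of $\Pi_n$ are ratios of Pickands' type [18] and values of the empirical tail dependence function [8]. They are location and scale invariant.

**Part (i).** Put $m=\max(1,\dim\Theta)$. The space $\mathcal M$ is locally compact, hence a $G_\delta$ subset of $E$. So $E\setminus\Theta$ is a union of nonempty compact sets $C_1,C_2,\dots$. On $\Theta$ put $g_i=1/\varrho(\cdot,C_i)$ and
$$\varrho_0(\theta,\theta')=\varrho(\theta,\theta')+\sum_i2^{-i}|\sin g_i(\theta)-\sin g_i(\theta')|.$$
This is a totally bounded metric inducing the topology of $\Theta$.

By Fact 3, $\Theta$ is a subspace of a compact metric space $(K,\varrho_K)$ with $\dim K\le m$ and $\varrho_K\ge\varrho_0$ on $\Theta$. By Fact 4 there is a continuous $f:K\to\mathbb R^m$ with totally disconnected fibres. Define a bounded continuous metric on $\Theta$ by
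$$\Delta(\theta,\theta')=\varrho_K(\theta,\theta')+\sum_i2^{-i}\min(1,|g_i(\theta)-g_i(\theta')|).$$
For sequences in $\Theta$ we claim that
$$\Delta(\theta_N,\theta_{N+1})\to0\ \text{ and }\ f(\theta_N)\to v\quad\Longrightarrow\quad\theta_N\text{ converges in }\Theta.\tag{4.5}$$

Indeed, in a compact metric space, a sequence whose steps tend to zero has a connected set of limit points. Here that set lies in $f^{-1}(v)$, so $\theta_N$ converges in $K$. Consequently $\theta_N$ converges to some $y\in E$, and each sequence $\sin g_i(\theta_N)$ converges. If $y$ were in $C_i$, then $g_i(\theta_N)$ would tend to $\infty$ with steps tending to $0$, and its sine could not converge. So $y\in\Theta$, which proves (4.5).

Choose Borel maps $\sigma_N:E\to\Theta$ with countable range such that $\varrho(y,\sigma_N(y))\le\varrho(y,\Theta)+1/N$. Let $\Pi'_{N+1}$ be the empirical profile of $X_{N+1},\dots,X_{2N+1}$. Put
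$$U_N=\sigma_N(\Pi_N),\qquad U_N'=\sigma_{N+1}(\Pi'_{N+1}),\qquad
\delta_N=\varrho(\Pi_N,U_N)+\Delta(U_N,U_N').$$
Our statistics are
$$T_n=f(U_N)+(-1)^n\delta_N\,(1,0,\dots,0),\qquad n\in\{2N+1,2N+2\},\tag{4.6}$$
and we take $\mathcal S=\mathbb R^m$.

To meet Definition 1 exactly, take $k_n=[n^{2/3}]$. Set $T_n=0$ unless, for each $j$, both subsamples contain at least $\sqrt{N+1}+1$ values $X_i^j\ge X^j_{n-k_n,n}$. This condition can be read from the list (2.1). When it holds, the list determines (4.6). By the exponential bound for hypergeometric tails, with ties broken at random, the probabilities of failure are summable. So the modification affects no convergence statement.

If $F\in D(\theta)$ with $\theta\in\Theta$, Lemma 1 shows that $\Pi_N$ and $\Pi'_{N+1}$ tend to $\theta$ almost surely. So do $U_N$ and $U_N'$. Hence $T_n\to f(\theta)$ almost surely.

Conversely, suppose that $T_n\to v$ in probability. Comparing even and odd $n$ gives $\delta_N\to0$ and $f(U_N)\to v$ in probability. In particular $e_N=\mathbb E\Delta(U_N,U_N')\to0$. As $U_N$ and $U_N'$ are independent, there is a nonrandom $\theta_N\in\Theta$ with $\mathbb E\Delta(U_N,\theta_N)\le e_N$. As $U_N'$ has the law of $U_{N+1}$,
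$$\Delta(\theta_N,\theta_{N+1})\le2e_N+e_{N+1}\to0 .$$
Uniform continuity of $f$ gives $f(\theta_N)\to v$. By (4.5), $\theta_N$ tends to some $\theta\in\Theta$. Then $\Pi_N\to\theta$ in probability, and $F\in D(\theta)$ by Lemma 1.

**Part (ii).** By Fact 3, $\Theta$ lies in a $G_\delta$ set $\Theta^*\subset\mathcal M$ of the same dimension. Repeat the construction for $\Theta^*$, with an injective $f:K\to\mathbb R^{2\dim\Theta+1}$ (Fact 4). Then $T_n$ converges if and only if $F\in D(\theta)$ for some $\theta\in\Theta^*$, and its limit is $f(\theta)$. Take $\mathcal S=f(\Theta)$.

**Part (iii).** For the upper bound, take a continuous $f:\Theta\to\mathbb R^{\dim\Theta}$ with totally disconnected fibres, and extend it continuously to $E$. With the same modification as before, put
$$T_n=\big(f(\Pi_N),\ \varrho(\Pi_N,\Theta)+\varrho(\Pi_N,\Pi'_{N+1})\big),\qquad\mathcal S=\mathbb R^{\dim\Theta}\times\{0\}.$$
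These statistics converge almost surely under every $F\in\Gamma$. The argument of Part (i), with $K=\Theta$ and $\Delta=\varrho$, shows that they characterize $D(\Theta)$.

For the lower bound, consider such a family of size $m$. We know that $\dim\Theta\le m$. Suppose that equality holds, and choose a cell with $\dim(\Theta\cap\mathcal C)=m$. By (S3), $\varphi$ is now defined and continuous on all of $\mathcal C$, and $\Theta\cap\mathcal C=\varphi^{-1}(\mathcal S)$.

By (4.4), the set $\varphi(\Theta\cap\mathcal C)$ has dimension $m$. By Fact 2 it has an interior point. Thus $\Theta$ contains a nonempty open subset of $\mathcal C$. By convexity it contains a homothetic copy of $\mathcal C$, which is infinite-dimensional by Lemma 2. This is a contradiction. ∎

### 4.3. Proof of Theorem 4

For $d=1$ the result follows from Theorem 3. Let $d\ge2$.

**Upper bound.** Lemma 4 provides a continuous map $\Phi$ on $\mathcal L$, with at most $C\varepsilon^{-(1-1/d)}$ real components, whose fibres have diameter at most $\varepsilon$. Choose $\hat\theta_n=(\hat\gamma_n,\hat\ell_n)\in\mathcal M$ as a Borel function of $\Pi_n$, with $\varrho(\Pi_n,\hat\theta_n)\le\varrho(\Pi_n,\mathcal M)+1/n$. Put
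$$T_n=\big(\hat\gamma_n,\ \Phi(\hat\ell_n),\ \varrho(\Pi_n,\hat\theta_n)\big),\qquad\mathcal S=\mathbb R^d\times\Phi(\mathcal L)\times\{0\}.$$
If $F\in D(\gamma,\ell)$, Lemma 1 gives $T_n\to(\gamma,\Phi(\ell),0)$ almost surely.

Conversely, suppose that $T_n\to(\gamma,\Phi(\ell),0)$ in probability. Then the marginal parts of $\Pi_n$ tend to the $p_{\gamma_j}$, so the margins are attracted by Lemma 1(ii).

By compactness, $\hat\ell_n$ approaches the fibre of $\Phi$ through $\ell$. Hence $\|\hat\ell_n-\ell\|\le\varepsilon+o_{\mathbb P}(1)$. The difference $\ell_{F_n,u_n}-\hat\ell_n$ tends to zero in probability at each rational point. It does so uniformly, because the first function is monotone and the second is $1$-Lipschitz in each variable. Lemma 1(i) now gives $\limsup_{u\downarrow0}\|\ell_{F,u}-\ell\|\le\varepsilon$.

**Lower bound.** Suppose that (2.2) holds with $m$ statistics. Let $c$ be the constant of Lemma 2, and let $M$ be a positive integer with $cM^{-d}>3\varepsilon$. In the cell $\{0\}^d\times\mathcal L$, let $A$ be the cube of dimension $M^{d-1}$ given by that lemma. Its opposite faces are more than $6\varepsilon$ apart.

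Apply (S5) with $\rho=3\varepsilon$. A *df* as in (b) cannot belong to $\Gamma_\varepsilon$, so (a) holds at every point of $A$.

Let $v\in\varphi(A)$. Cover the compact fibre $\varphi^{-1}(v)$ by finitely many sets $V_i$ from (a). For a small enough open ball $O_v$ about $v$, the sets $V_i\cap\varphi^{-1}(O_v)$ cover $\varphi^{-1}(O_v)$ and are open and closed in it. Taking differences, we split $\varphi^{-1}(O_v)$ into finitely many disjoint open sets of diameter at most $6\varepsilon$.

The compact set $\varphi(A)\subset\mathbb R^m$ has a finite open cover that refines $\{O_v\}$ and has multiplicity at most $m+1$. Pull this cover back to $A$, and split each member as above. We obtain a finite open cover of $A$, of multiplicity at most $m+1$, in which no member meets two opposite faces. By Fact 2, $m\ge M^{d-1}$.

Taking the largest admissible $M$ proves the bound for $\varepsilon<c/3$. For the remaining $\varepsilon$, use $m\ge1$. ∎

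### 4.4. Proof of Theorem 5

Use the weak mode of Section 4.1 with $A=\Theta\cap\mathcal C$ and $\varphi\equiv0$, and make three changes.

* Replace convergence of $T_n$ by the property $\limsup_n\mathbb P(T_n=1)\le\alpha$.
* In (R2), require $\mathbb P(T_n^{\theta_{l+1}}=1)\le\alpha+2^{-l}$.
* Call a move $\eta$-quiet if $\liminf_s\max_{n\in\mathcal N(s)}\mathbb P(T_n^{[\theta,\theta',s]}=1)<\alpha+\eta$.

If (S4) failed, an itinerary converging in $A$ would give $\limsup_n\mathbb P(T_n^h=1)\ge\alpha+\eta/2$. This contradicts the hypothesis, so (S4) holds. The concatenation of chains then proves (S5) as before.

If (b) never occurred, every point of every $\Theta\cap\mathcal C$ would have arbitrarily small open and closed neighbourhoods. Fact 1 would give $\dim\Theta=0$. So (b) occurs, and it provides the required $F$. ∎

## 5. Concluding comments

**5.1. The univariate statistic.** For $d=1$ the construction can be made explicit. Let $\hat\gamma_N$ be Pickands' estimator, defined by $p^1_{F_N,u_N}(1/4)=2^{\hat\gamma_N}+1$ and set to $0$ when there is no solution. By Lemma 1,
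$$\hat\gamma_N+(-1)^n\varrho(\Pi_N,\hat\gamma_N),\qquad n\in\{2N+1,2N+2\},$$
converges to $\gamma$ if and only if $F\in D(\gamma)$.

The alternating sign merges an estimator and a measure of fit into one sequence. Theorem 3(iii) shows that for $d\ge2$ and compact $\Theta$, this saving of one statistic is impossible for families that converge throughout $\Gamma$. Our constructions serve to determine the minimum and are not proposed for practical use. We do not examine the particular pairs of statistics conjectured to be characterizing in [16].

**5.2. Remaining questions.** For families that are not $G_\delta$, Theorem 3(ii) decides whether $m(\Theta)$ is finite but leaves its exact value open. We have not tracked how the constants in Theorem 4 depend on $d$.

## 6. Technical lemmas

A sequence of random variables tends to zero *completely* if the probabilities that it exceeds any fixed $\eta>0$ in absolute value are summable.

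**Lemma 1.**

(i) *Suppose that (1.2) holds for all $j$. Then $p^j_{F_n,u_n}(x)-p_{\gamma_j}(x)$ and $\|\ell_{F_n,u_n}-\ell_{F,u_n}\|$ tend to zero completely. Also $\|\ell_{F,u}-\ell_{F,u_n}\|\to0$ uniformly for $u$ between $u_n$ and $u_{n+1}$.*

(ii) *If $p^j_{F_n,u_n}(x)\to p_{\gamma_j}(x)$ in probability for all rational $x\in(0,1)$, then (1.2) holds.*

*Consequently, $F\in D(\theta)$ implies that $\varrho(\Pi_n,\theta)\to0$ completely, and $\Pi_n\to\theta$ in probability implies $F\in D(\theta)$.*

**Proof.** We may write $X_i^j=Q_j(V_i^j)$, where the vectors $V_i$ are independent copies of a vector $V$ with uniform margins. Let $\hat Q_j$ be the empirical version of $Q_j$. For fixed $0<\delta<x$, Chernoff's bound gives
$$Q_j(u_n(x+\delta))\le\hat Q_j(u_nx)\le Q_j(u_n(x-\delta))\tag{6.1}$$
outside an event of probability $O(e^{-c\sqrt n})$.

(i) The first assertion follows from (6.1) and local uniformity in (1.2).

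We have $\{X^j>Q_j(v)\}\subset\{V^j<v\}$, and the probabilities of these events differ by $o(v)$. Hence, uniformly on $[0,2]^d$,
$$\ell_{F,u}(x)=u^{-1}\mathbb P(V^j<ux_j\text{ for some }j)+o(1).\tag{6.2}$$
The main term is $1$-Lipschitz in each variable.

By (6.1), the count $nu_n\ell_{F_n,u_n}(x)$ lies between two binomial variables with means $nu_n\ell_{F,u_n}(x\pm\delta)$. Here only the nonzero coordinates of $x$ are shifted. Chernoff's bound and (6.2) give the second assertion at each fixed $x$. Monotonicity and a finite grid make it uniform.

The third assertion follows from (6.2), from $u_{n+1}/u_n\to1$, and from the identity $\ell_{F,u}(x)=(u_n/u)\,\ell_{F,u_n}(xu/u_n)$.

(ii) Drop the index $j$. Let $y_n\to y\in(0,1)$, and take rationals $0<x<y<x'<1$. By (6.1), $\hat Q(u_nx')\le Q(u_ny_n)\le\hat Q(u_nx)$ with probability tending to one. Thus
$$\frac{Q(u_ny_n)-\hat Q(u_n)}{\hat Q(u_n/2)-\hat Q(u_n)}\to p_\gamma(y)\quad\text{in probability}.$$
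As $u\downarrow0$, choose $n=n(u)$ with $u/u_n\to1/2$. Apply the last relation at $ux$, $u$ and $u/2$, and take a ratio of differences. The random terms cancel, which leaves
$$p_{F,u}(x)\to\frac{p_\gamma(x/2)-p_\gamma(1/2)}{p_\gamma(1/4)-p_\gamma(1/2)}=p_\gamma(x).\qquad∎$$

**Lemma 2.** *Let $d\ge2$. There is $c>0$ such that, for every integer $M\ge1$, some affine map $a\mapsto\ell_a$ from $[-1,1]^{M^{d-1}}$ into $\mathcal L$ satisfies*
$$\|\ell_a-\ell_{a'}\|\ge cM^{-d}|a-a'|.$$

**Proof.** Let $\Lambda$ be a measure on $(0,\infty)^d$ with a density homogeneous of degree $1-d$, such that $\Lambda\{y_j\le1\}=1$ for all $j$. Use the coordinates $y_j=t/w_j$, with $w$ in the simplex. By homogeneity, $\Lambda$ becomes $dt\,H(dw)$. So the function $x\mapsto\Lambda\{y_j\le x_j\text{ for some }j\}$ belongs to $\mathcal L$.

One such density, for a suitable $c_0>0$, is
$$\lambda_0(y)=c_0(\max_j y_j)^{1-d}\,\mathbf 1\{\max_j y_j\le2\min_j y_j\}.$$
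Let $\ell_0$ be the corresponding function.

Take $\omega\in C_c^\infty((0,1)^{d-1})$ with $\max|\omega|=1$, and put
$$P_a(y)=cM^{-d}\,y_d\sum_{\nu\in\{M,\dots,2M-1\}^{d-1}}a_\nu\,\omega\Big(\frac{2M}{y_d}(y_1,\dots,y_{d-1})-\nu\Big).$$
The terms have disjoint supports. These lie in the cone $\{1/2<y_j/y_d<1\text{ for }j<d\}$, where $\lambda_0=c_0y_d^{1-d}$. The derivative $\partial_1\cdots\partial_dP_a$ is homogeneous of degree $1-d$. It is bounded by $Cc\,y_d^{1-d}$, with $C$ independent of $M$ and $a$. So for small $c$,
$$\lambda_a=\lambda_0+\partial_1\cdots\partial_dP_a\ge0.$$

Since $|P_a(y)|\le C\min_j y_j$, the integral of $\partial_1\cdots\partial_dP_a$ over $\prod_j(0,x_j]$ is $P_a(x)$. This vanishes when some, but not all, of the $x_j$ are sent to $\infty$. Hence $\lambda_a$ has the same margins as $\lambda_0$. By inclusion–exclusion it defines $\ell_a=\ell_0+(-1)^{d+1}P_a\in\mathcal L$. Evaluating on the face $x_d=1$ gives the inequality. ∎

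The next lemma uses continuous thresholding of a multiscale expansion, an idea from the theory of nonlinear widths [5]. It also uses the classical fact, behind Prony's method, that a sparse vector is determined by a few moments.

Let $\mathbb T=\mathbb R/\mathbb Z$, $r\ge2$ and $\mathbf 1=(1,\dots,1)$. Let $\mathcal K_r$ be the set of continuous functions $g$ on $\mathbb T^r$ such that

* $g(u+t\mathbf 1)=g(u)$ for all $u$ and $t$;
* for each $J\subset\{1,\dots,r\}$, including the empty set, $\prod_{j\in J}\partial_j\,g$ is a measure of total variation at most $1$.

We give $\mathcal K_r$ the uniform distance.

**Lemma 3.** *For $0<\varepsilon\le1$ there is a continuous map on $\mathcal K_r$, with at most $C_r\varepsilon^{-(1-1/r)}$ real components, whose fibres have diameter at most $\varepsilon$.*

**Proof.** Constants depend only on $r$. Fix a smooth even function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
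$$V_i(t)=\sum_{\nu\in\mathbb Z}\chi(2^{-i}\nu)\cos(2\pi\nu t),\qquad D_0=V_0,\qquad D_i=V_i-V_{i-1}\quad(i\ge1).$$
By Poisson summation, $(V_i)$ is an approximate identity bounded in $L^1$. For the same reason, $D_i$ has a periodic primitive of $L^1$ norm at most $C2^{-i}$ when $i\ge1$.

For $k\in\{0,1,\dots\}^r$, write $\Sigma k$ for the sum of its entries and $k^*$ for the largest entry. Let $g_k=g*(D_{k_1}\otimes\dots\otimes D_{k_r})$. Integrating by parts in the variables with $k_j\ge1$ gives
$$\|g_k\|_1\le C2^{-\Sigma k}.$$

Choose $i$ with $k_i=k^*$. Since $g_k$ is invariant along $\mathbf 1$, its restriction to $\{u_i=0\}$ has the same $L^1$ norm and the same uniform norm as $g_k$. The restriction is a trigonometric polynomial of degree at most $2^{k_j+1}$ in $u_j$. Let $\mathcal G_k$ be the grid on $\{u_i=0\}$ with mesh $2^{-k_j-5}$ in each direction $j\ne i$. It has $2^{5(r-1)}2^{\Sigma k-k^*}$ points.

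For a trigonometric polynomial $P$ of degree at most $n$, and $16n$ equally spaced points $t_\nu$, Bernstein's inequality in $L^\infty$ and in $L^1$ gives
$$\|P\|_\infty\le2\max_\nu|P(t_\nu)|,\qquad
\frac1{16n}\sum_\nu|P(t_\nu)|\le\|P\|_1+\frac{\|P'\|_1}{16n}\le2\|P\|_1 .$$
Applying these in each variable, we obtain
$$\|g_k\|_\infty\le C\max_{\mathcal G_k}|g_k|,\qquad\sum_{u\in\mathcal G_k}|g_k(u)|\le C2^{-k^*}.\tag{6.3}$$
In particular $g=\sum_kg_k$, with absolute and uniform convergence. The first inequality also holds for differences of two functions in $\mathcal K_r$.

Define $L\ge0$ by $2^{-rL}=\varepsilon$. Put $y=k-L\mathbf 1$ and $\tau_k=\varepsilon\,2^{-|y|/(2r)}$, so that $\sum_k\tau_k\le C\varepsilon$. Consider the continuous functionals
$$s_{k,u}(g)=\operatorname{sign}(g_k(u))\,(|g_k(u)|-\tau_k)_+,\qquad u\in\mathcal G_k.$$
For given $g$ and $k$, the number of nonzero ones is at most
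$$C\min\big(2^{\Sigma k-k^*},\,2^{-k^*}/\tau_k\big)\le C\varepsilon^{-(1-1/r)}\,2^{-b(y)+|y|/(2r)},\tag{6.4}$$
where $b(y)=y^*+\max(0,-\Sigma y)$.

We claim that $b(y)\ge|y|/r$. If $y^*\ge0$, then $y^*\le b(y)$ and
$$-\min_j y_j\le(r-1)y^*-\Sigma y\le(r-1)b(y).$$
If $y^*<0$, then $b(y)=y^*-\Sigma y\ge-\min_j y_j=|y|$, because $r\ge2$. This proves the claim.

Thus (6.4) is at most $C\varepsilon^{-(1-1/r)}2^{-|y|/(2r)}$. This is less than $1$ for all but finitely many $k$. So only finitely many functionals, say $s_1,\dots,s_B$, are not identically zero on $\mathcal K_r$. Summing over $k$, we see that for each $g$ at most $m_0$ of them are nonzero, for some integer $m_0\le C\varepsilon^{-(1-1/r)}$. Define
$$\Psi(g)=\Big(\sum_{i=1}^Bi^{\,p}s_i(g)\Big)_{0\le p<2m_0}.$$

Suppose that $\Psi(g)=\Psi(g')$. The vector $(s_i(g)-s_i(g'))_i$ has at most $2m_0$ nonzero entries. Since Vandermonde matrices are invertible, it is zero. Hence $|g_k-g_k'|\le2\tau_k$ on every $\mathcal G_k$, and (6.3) gives $\|g-g'\|_\infty\le C\varepsilon$. Finally, replace $\varepsilon$ by $\varepsilon/C$. ∎

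**Lemma 4.** *Let $d\ge2$ and $0<\varepsilon\le1$. There is a continuous map $\Phi$ on $\mathcal L$, with at most $C_d\varepsilon^{-(1-1/d)}$ real components, whose fibres have diameter at most $\varepsilon$.*

**Proof.** By inclusion–exclusion, $\ell=\sum_{J\ne\emptyset}(-1)^{\#J+1}\mu_J$, where
$$\mu_J(x)=\int\min_{j\in J}(x_jw_j)\,H_\ell(dw).$$
These functions depend continuously on $\ell$, uniformly on bounded sets. They are homogeneous of degree one, and $0\le\mu_J(x)\le\min_{j\in J}x_j$. For $\#J=1$ they do not depend on $\ell$.

Fix $J$ with $r=\#J\ge2$, and number its elements $1,\dots,r$. Put
$$f(u)=\mu_J(e^{u_1},\dots,e^{u_r})=\iint\prod_{j\le r}\mathbf 1\{u_j\ge t-\log w_j\}\,e^t\,dt\,H_\ell(dw).$$
This formula shows that every $\prod_{j\in I}\partial_jf$ is a positive measure. It also shows that the mass of this measure on $v+[-9,9]^r$ is at most $Cf(v+9\cdot\mathbf 1)\le C'e^{\min_j v_j}$.

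Let $\kappa$ be a smooth function of the differences $u_j-u_r$, $j<r$. We take it equal to $1$ when all of them lie in $[-1,1]$, and to $0$ unless all lie in $[-2,2]$. For $v\in\mathbb Z^r$ with $\max_j v_j=0$ and $\min_j v_j=-b$, put
$$f_v(u)=e^{b-u_r}\kappa(u)f(v+u),\qquad g_v(u)=c\sum_{\nu\in\mathbb Z^{r-1}\times\{0\}}f_v(5(u+\nu)).$$
The terms of the sum have disjoint supports. By homogeneity, $g_v$ is invariant along $\mathbf 1$, and hence it is $\mathbb Z^r$-periodic. Apply Leibniz' rule on the fundamental domain
$$\{0\le u_r<1,\ -1/2\le u_j-u_r<1/2\text{ for }j<r\}.$$
It shows that $g_v\in\mathcal K_r$ for a small constant $c=c(r)>0$.

For each $v$ with $\varepsilon e^{b-1}\le1$, apply the map of Lemma 3 to $g_v$, with accuracy $\varepsilon e^{b-1}$. Let $\Phi$ collect all the resulting components, over all such $v$ and all $J$. For a given $J$, their number is at most
$$C\sum_{b\ge0}(b+1)^r(\varepsilon e^{b-1})^{-(1-1/r)}\le C\varepsilon^{-(1-1/d)}.$$

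Suppose that $\Phi(\ell)=\Phi(\ell')$, and let $x\in[0,1]^r$ with $\max_j x_j=1$. If $\min_j x_j\le\varepsilon$, then $|\mu_J(x)-\mu_J'(x)|\le\varepsilon$. Otherwise put $u_j=\log x_j$ and $v_j=\lfloor u_j\rfloor$. This $v$ is among those used, and $\kappa(u-v)=1$. Therefore
$$|\mu_J(x)-\mu_J'(x)|\le c^{-1}e^{1-b}\|g_v-g_v'\|_\infty\le\varepsilon/c .$$
Homogeneity extends these bounds to $[0,1]^r$. Hence $\|\ell-\ell'\|\le C\varepsilon$, and we replace $\varepsilon$ by $\varepsilon/C$. ∎

We end this section with the results of dimension theory used above. All spaces are separable and metrizable. The first assertion of Fact 4 is due to Hurewicz [14]. The others are in Chapter 1 of Engelking [10].

**Fact 1.** Put $\dim\emptyset=-1$. For $m\ge0$, the inequality $\dim Z\le m$ means that every finite open cover of $Z$ has a finite open refinement of multiplicity at most $m+1$. It holds if and only if every point has arbitrarily small open neighbourhoods whose boundaries have dimension at most $m-1$. Dimension does not increase on passing to a subspace. A countable union of closed subsets of dimension at most $m$ has dimension at most $m$.

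**Fact 2.** A subset of $\mathbb R^m$ has dimension at most $m$, with equality if and only if it has an interior point. If no member of a finite open cover of $[-1,1]^m$ meets two opposite faces, then the cover has multiplicity at least $m+1$.

**Fact 3.** Let $\varrho_0$ be a totally bounded metric on $Z$. Then $Z$ is a topological subspace of a compact metric space $K$ with $\dim K\le\dim Z$, whose metric is at least $\varrho_0$ on $Z$. Also, every subset of a space is contained in a $G_\delta$ subset of the same dimension.

**Fact 4.** A compact space of dimension at most $m$ admits a continuous map into $\mathbb R^m$ with totally disconnected fibres. It also admits a continuous injection into $\mathbb R^{2m+1}$.

## 7. Appendix: statistics of the whole sample

Some restriction like Definition 1 is needed for the problem to have content. The following device is in the spirit of Cover [3]. Enumerate $\mathbb Q^d\times\mathbb Q$ as $(z_i,t_i)$, $i\ge1$, and put
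$$T_n=\sum_i3^{-i}\,\mathbf 1\{F_n(z_i)>t_i+n^{-1/4}\}.$$
Almost surely, $F_n(z_i)-F(z_i)=o(n^{-1/4})$ for each $i$. Hence, under every $F$,
$$T_n\to\sum_i3^{-i}\,\mathbf 1\{F(z_i)>t_i\}\quad\text{almost surely}.$$
This limit determines $F$. With a suitable set $\mathcal S$, this one statistic would therefore characterize any class of distributions.
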